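\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{Stat}{Statement}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\mh}{\hat m_1^{+}}
\newcommand{\TT}{\mathfrak{T}}

\title{Sharp estimates of the conditional time\\ for an $M/G/1$ queue to reach a high level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $M/G/1$ queue with arrival rate $\lambda$ and load $0<\rho<1$. Let $\mh(u)$ be the mean time for the queue length to reach level $u$, given that it does so in the first regeneration cycle. We ask which service distributions make this time longest. For every fixed service distribution, with no assumption on its tail, we prove that
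\[
\limsup_{u\to\infty}\frac{\lambda\mh(u)}{u}\le
1+\max\Big\{\frac1{r-1},\ \frac1{2(1-\rho)}\Big\},
\]
where $r>1$ solves $re^{-r}=\rho e^{-\rho}$. The constant is best possible for each $\rho$. For loads above $\rho_0\approx0.2836$ it is approached by bounded service times and never attained. For smaller loads it is attained, but only by heavy-tailed distributions for which $\mh(u)/u$ has no limit. We also give a bound valid for all $u\ge3$ and, for service times of finite variance, the exact order of the error in the exponential approximation of the first passage time.
\end{abstract}

\section{Introduction. Main results}

The time to overflow of a large buffer consists of many ordinary regeneration cycles, followed by part of one exceptional cycle. The ordinary cycles produce the exponential limit law on which the extreme value theory of queues is based (see \cite{igl}, \cite{zm}). The exceptional cycle produces a correction to it. In the two-sided estimates of Akbash, Matsak and Zakusylo \cite{amz}, this correction is governed by $\mh$, the mean time to reach the level inside a cycle that does reach it.

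For the $M/G/1$ queue with a class of light-tailed service times, it is shown in \cite{amz} that $\mh$ grows at most linearly with the level. The slope in that bound depends on the exponential moments of the service time. This suggests a question: \emph{if only the arrival rate and the load are known, how long can the exceptional cycle take to reach the level, and which service distributions are the slowest?}

We first fix the notation. Customers arrive in a Poisson flow of rate $\lambda$ and are served one at a time in order of arrival. The service time $\eta\ge0$ has distribution function $G$, and throughout
\begin{equation}\label{load}
0<\rho=\lambda\E\eta<1 .
\end{equation}
Let $Q(t)$ be the number of customers in the system, $Q(0)=0$, and let $T$ be the end of the first busy period. For an integer $u\ge3$ put
\[
\TT(u)=\inf\{t:Q(t)\ge u\},\qquad A_u=\{\TT(u)<T\},
\]
\[
q=q(u)=\PP(A_u),\qquad \mh(u)=\E(\TT(u)\mid A_u).
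\]

Let $\xi$ be the number of arrivals during one service, $d_k=\PP(\xi=k)$ and $D_k=\PP(\xi>k)$. Define $w_n$ and $W_n$ by
\[
D(z)=\sum_{k\ge0}D_kz^k,\qquad U(z)=\frac1{1-D(z)}=\sum_{n\ge0}w_nz^n,\qquad W_n=\sum_{k=0}^nw_k ,
\]
with $W_n=0$ for $n<0$. As $D(1)=\rho$, we have $1\le W_n\uparrow1/(1-\rho)$ for $n\ge0$. We always write $\ell=u-2$. The law of the maximum queue length in a busy period is classical \cite{coh}, \cite{tak}. In this notation it reads
\begin{equation}\label{q}
q(u)=w_\ell/W_\ell .
\end{equation}
Finally, let
\[
J_\ell=\sum_{\substack{0\le i,k\le\ell\\ i+k>\ell}}w_iw_k=\sum_{i=0}^{\ell}w_i(W_\ell-W_{\ell-i}),
\qquad
R_\ell=\sum_{i=0}^{\ell-1}W_i\Big(1-\frac{W_{\ell-1-i}}{W_\ell}\Big).
\]

\begin{thm}\label{t1}
Under condition (\ref{load}), for every $G$ and every $u\ge3$,
\begin{equation}\label{exact}
\lambda\mh(u)=1+(1-q)\,\frac{(\ell+1)w_{\ell+1}+J_\ell}{w_\ell}-R_\ell
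\end{equation}
and
\begin{equation}\label{univ}
\lambda\mh(u)\le u-1+\frac{u-2}{1-\rho}.
\end{equation}
\end{thm}

To describe the behaviour for large $u$, put
\[
M(s)=\E e^{s\eta},\qquad \beta=\sup\{s\ge0:\ M(s)\le1+s/\lambda\},\qquad z_*=1+\beta/\lambda .
\]
Then $\beta<\infty$ and $M(\beta)\le z_*$. Moreover, $\beta=0$ exactly when $G$ is heavy-tailed, that is, when $M(s)=\infty$ for all $s>0$. So the next theorem covers every service distribution.

\begin{thm}\label{t2}
Let $\lambda$ and $G$ be fixed and satisfy (\ref{load}).

(i) If $\beta>0$ and $M(\beta)=z_*$, then $\tilde\rho=\lambda\E\,\eta e^{\beta\eta}\in(1,\infty]$ and
\[
\lim_{u\to\infty}\frac{\lambda\mh(u)}u=\frac1{z_*}\Big(1+\frac1{\tilde\rho-1}\Big).
\]

(ii) If $\beta>0$ and $M(\beta)<z_*$, then $\lambda\mh(u)/u\to1/z_*$.

(iii) If $G$ is heavy-tailed, then
\begin{equation}\label{heavy}
1=\liminf_{u\to\infty}\frac{\lambda\mh(u)}u\le\limsup_{u\to\infty}\frac{\lambda\mh(u)}u\le1+\frac1{2(1-\rho)} .
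\end{equation}
\end{thm}

Let $r=r(\rho)>1$ be the root of $re^{-r}=\rho e^{-\rho}$. Let $\rho_0\approx0.2836$ be the unique root in $(0,1)$ of
\[
\ln\frac{3-2\rho}{\rho}=3(1-\rho).
\]
Our main result answers the question posed above.

\begin{thm}\label{t3}
Fix $\lambda>0$ and $0<\rho<1$, and let $G$ range over all distributions on $[0,\infty)$ with mean $\rho/\lambda$. Then
\begin{equation}\label{main}
\sup_G\ \limsup_{u\to\infty}\frac{\lambda\mh(u)}u=C(\rho):=
\begin{cases}
1+\dfrac1{2(1-\rho)},&\rho\le\rho_0,\\[3mm]
1+\dfrac1{r-1},&\rho\ge\rho_0.
\end{cases}
\end{equation}
The supremum is attained if and only if $\rho\le\rho_0$. For $\rho<\rho_0$, every maximizer is heavy-tailed and its ratio $\mh(u)/u$ has no limit. For all $0<\rho<1$,
\begin{equation}\label{maininf}
\sup_G\ \liminf_{u\to\infty}\frac{\lambda\mh(u)}u=1+\frac1{r-1}.
\end{equation}
\end{thm}

\begin{rem}
The closest earlier estimate is that of \cite[Section 4]{amz}. It assumes that $M$ is finite on an interval $(0,s_0)$ and tends to infinity at $s_0$, and it gives
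\[
\limsup_{u\to\infty}\frac{\lambda\mh(u)}u\le\frac{\lambda z_*}{e\alpha},
\]
where $\alpha$ is the exponential decay rate of the busy period. For the $M/M/1$ queue this constant equals $e^{-1}(1-\sqrt\rho)^{-2}$. Estimate (\ref{univ}) needs no tail condition and has the correct order $(1-\rho)^{-1}$ as $\rho\uparrow1$.

For $\tilde\rho<\infty$, the slope in Theorem \ref{t2}(i) is the familiar one given by exponential tilting \cite{asm82}, \cite{ana}, and we claim no novelty for it. Likewise, joint transforms of a busy period and its maximum are classical \cite{enn}, \cite{tak}, and we regard (\ref{exact}) as a tool.
\end{rem}

\begin{rem}
For heavy tails, high excursions have been studied under subexponential or similar regularity conditions, which lead to a single big jump (see \cite{ak}, \cite{asm98}, \cite{fz} and, recently, \cite{wx}). Theorem \ref{t2}(iii) assumes no regularity. One long service would give the value $1$ in (\ref{heavy}). Example 3 shows that the larger value $1+1/(2(1-\rho))$ does occur.
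\end{rem}

\begin{rem}
In (\ref{main}) the distribution is fixed while $u\to\infty$. If $G$ may depend on $u$, our results show only that the best constant lies between $C(\rho)$ and $1+1/(1-\rho)$.
\end{rem}

We now return to the exponential approximation. As in \cite{amz}, let $q^*=-\ln(1-q)$, let $m_1^-$ be the mean of $T$ given that $A_u$ does not occur, and put
\[
\Delta_Q(x)=\PP\big(\TT(u)>xm_1^-/q^*\big)-e^{-x}.
\]

\begin{cor}\label{c1}
Let $\lambda$ and $G$ be fixed, let (\ref{load}) hold, and let $\E\eta^2<\infty$. Then for each $x>0$
\[
0<\liminf_{u\to\infty}\frac{\Delta_Q(x)}{u\,q(u)}\le\limsup_{u\to\infty}\frac{\Delta_Q(x)}{u\,q(u)}\le(1-\rho)C(\rho)e^{-x}.
\]
The last constant cannot be reduced in this class of distributions.
\end{cor}

Section 2 contains three lemmas on the sequence $(w_n)$. The key step is Lemma \ref{l2}, a convolution inequality for monotone sequences, which takes the place of regularity assumptions on the tail. The theorems and the corollary are proved in Section 3. The extremal distributions are constructed in Section 4.

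\section{Three lemmas for geometric sums}

For a non-negative sequence $b=(b_n)_{n\ge0}$ write
\[
|b|=\sum_{n\ge0}b_n,\qquad \bar b_n=\sum_{k>n}b_k,\qquad \dot b_n=nb_n .
\]
Convolution is denoted by $*$, and inequalities between sequences are termwise. We have $w=\sum_{k\ge0}D^{*k}$, so $(1-\rho)w$ is the distribution of a geometric sum. From $U'=U^2D'$ we get
\begin{equation}\label{dot}
\dot w=w*w*\dot D .
\end{equation}

Let $\Phi(z)=\E z^\xi=M(\lambda(z-1))$. Then $D(z)=(\Phi(z)-1)/(z-1)$, and hence $z_*=\sup\{z\ge1:D(z)\le1\}$. In case (i) of Theorem \ref{t2} we have $D(z_*)=1$, and the left derivative is
\[
D'(z_*)=\frac{\tilde\rho-1}{z_*-1}\in(0,\infty].
\]
In particular, $\tilde\rho>1$. In this case put $\kappa=1/(z_*D'(z_*))$. In cases (ii) and (iii) we have $D(z_*)<1$, and we put $\kappa=0$.

Let $\varphi(x)=\lambda\PP(\eta>x)$, and let $H=\sum_{k\ge0}\varphi^{*k}$ be the corresponding renewal measure. The term $k=0$ is the unit mass at zero. The event $\{\xi>k\}$ means that the $(k+1)$th arrival precedes the end of the service. This gives the first of the formulas
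\begin{equation}\label{pois}
D_k=\int_0^\infty\frac{(\lambda x)^k}{k!}e^{-\lambda x}\varphi(x)\,dx,\qquad
w_n=\int_{[0,\infty)}\frac{(\lambda x)^n}{n!}e^{-\lambda x}H(dx).
\end{equation}
The second follows because Poisson mixing preserves convolutions.

\begin{lem}\label{l1}
Under condition (\ref{load}) the following hold as $n\to\infty$.

(a) $w_{n+1}/w_n\to1/z_*$.

(b) $\limsup\,(w*w)_n/(nw_n)\le\kappa$.

(c) If $z_*=1$ and $b\ge0$ is a fixed exponentially decaying sequence, then
\[
(b*w)_n=O(w_n),\qquad (b*w*w)_n=o(nw_n).
\]
\end{lem}

{\it Proof of Lemma \ref{l1}.} (a) The sequence $w_n/w_0$ is the renewal sequence of the defective distribution $(D_k/d_0)_{k\ge1}$. It is positive and supermultiplicative, so $w_n^{1/n}$ converges by Fekete's lemma. The series $U(z)=\sum_kD(z)^k$ has radius of convergence $z_*$. Therefore
\begin{equation}\label{root}
w_n^{1/n}\to1/z_* .
\end{equation}
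By (\ref{pois}) and the Cauchy--Schwarz inequality, $n!\,w_n$ is log-convex. Thus $c_n=(n+1)w_{n+1}/w_n$ is non-decreasing. For $0<t<1$ and $m=\lfloor tn\rfloor$ it follows that
\[
(n-m)^m\frac{w_n}{w_{n-m}}\le\prod_{j=n-m}^{n-1}c_j\le c_n^m\le\prod_{j=n}^{n+m-1}c_j\le(n+m)^m\frac{w_{n+m}}{w_n}.
\]
Take $m$th roots and use (\ref{root}). All limit points of $c_n/n$ lie between $(1-t)/z_*$ and $(1+t)/z_*$. Now let $t\downarrow0$.

(b) Let $c>\kappa$. There is $z\in[1,z_*]$ such that $D(z)<1$ and $D(z)^c<z/z_*$. If $D(z_*)<1$, take $z=z_*$. Otherwise take $z$ close to $z_*$, using $\ln(z/z_*)/\ln D(z)\to\kappa$ as $z\uparrow z_*$. Since $(D^{*k})_n\le D(z)^kz^{-n}$,
\[
(w*w)_n=\sum_{k\ge0}(k+1)(D^{*k})_n\le(cn+1)w_n+z^{-n}\sum_{k>cn}(k+1)D(z)^k .
\]
The last term is $O\big(n(D(z)^c/z)^n\big)$, which is $o(w_n)$ by (\ref{root}).

(c) By (a), for every $\gamma>0$ there is $C_\gamma$ such that $w_{n-i}\le C_\gamma e^{\gamma i}w_n$ for all $0\le i\le n$. This gives the first relation. By (b), for every $\varepsilon>0$ there is $C'_\varepsilon$ such that $(w*w)_m\le(\varepsilon m+C'_\varepsilon)w_m$ for all $m$. Hence $(b*w*w)_n\le(\varepsilon n+C'_\varepsilon)(b*w)_n$, which gives the second. $\Box$

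\begin{lem}\label{l2}
Let $f\ge0$ be a non-increasing sequence with $f_k=0$ for $k>\ell$, and let $0<\varepsilon\le1$. Then
\begin{equation}\label{two}
(f*\bar f)_n\le(f*\dot f)_n+(\ell-n)(f*f)_n,\qquad 0\le n\le\ell,
\end{equation}
and
\begin{equation}\label{three}
f*f*\bar f\le\frac{1+\varepsilon}2\,f*f*\dot f+\frac{18\,|f|}{\varepsilon^2}\,f*\bar f .
\end{equation}
\end{lem}

{\it Proof of Lemma \ref{l2}.} We use the standard representation of a monotone sequence as a mixture of indicators of intervals. Put $\pi_a=f_a-f_{a+1}\ge0$ for $0\le a\le\ell$. Then
\[
f_x=\sum_{a\ge x}\pi_a,\qquad \bar f_x=\sum_{a\ge x}(a-x)\pi_a,\qquad |f|=\sum_a(a+1)\pi_a .
\]
Let $B_{bc}(n)$ be the number of integer points of $[0,b]\times[0,c]$ with coordinate sum $n$. Define $B_{abc}(n)$ in the same way for $[0,a]\times[0,b]\times[0,c]$. By symmetry between the coordinates,
\begin{align}
2(f*\bar f)_n&=\sum_{b,c}\pi_b\pi_c\,(b+c-n)B_{bc}(n),\label{s2}\\
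3(f*f*\bar f)_n&=\sum_{a,b,c}\pi_a\pi_b\pi_c\,(a+b+c-n)B_{abc}(n).\label{s3}
\end{align}
All terms of these sums are non-negative. The same identities hold with $\dot f$ in place of $\bar f$ if the factors $b+c-n$ and $a+b+c-n$ are replaced by $n$. Since $b+c-n\le n+2(\ell-n)$, we obtain (\ref{two}).

To prove (\ref{three}), put $\sigma=a+b+c-n$ and suppose that $\sigma>(1+\varepsilon)n/2$. Order the sides so that $a\le b\le c$. Then $a\le(\sigma+n)/3$, and so
\[
\sigma':=b+c-n=\sigma-a\ge\frac{2\sigma-n}3\ge\frac{2\varepsilon\sigma}{3(1+\varepsilon)}\ge\frac{\varepsilon\sigma}3 .
\]
For $0\le m\le b+c$ we have $B_{bc}(m)=1+\min(m,b,b+c-m)$, and $B_{bc}(m)=0$ for other $m$. Hence, for $0\le x\le a$,
\[
B_{bc}(n-x)\le1+\min(n,b,\sigma)\le\frac3\varepsilon\big(1+\min(n,b,\sigma')\big)=\frac3\varepsilon B_{bc}(n).
\]
Summing over $x$ gives $\sigma B_{abc}(n)\le9\varepsilon^{-2}(a+1)\sigma'B_{bc}(n)$. Consequently, for all $a,b,c,n$,
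\[
\sigma B_{abc}(n)\le\frac{1+\varepsilon}2\,nB_{abc}(n)+\frac9{\varepsilon^2}\sum(a+1)(b+c-n)B_{bc}(n),
\]
where the sum is over the three cyclic permutations of $(a,b,c)$. Multiply by $\pi_a\pi_b\pi_c$, sum over $a,b,c$, and apply (\ref{s2}) and (\ref{s3}). $\Box$

\begin{lem}\label{l3}
If (\ref{load}) holds and $G$ is heavy-tailed, then
\[
\limsup_{\ell\to\infty}\frac{J_\ell}{\ell w_\ell}\le\frac1{2(1-\rho)},\qquad
\liminf_{\ell\to\infty}\frac{J_\ell}{\ell w_\ell}=0 .
\]
\end{lem}

The second relation is similar in spirit to the theorem of Foss and Korshunov \cite{fk} on lower limits of convolution tails.

\medskip
{\it Proof of Lemma \ref{l3}.} We begin with the upper limit. We split $D$ into a part of bounded support and a monotone part of small mass, and apply Lemma \ref{l2} to the latter.

Fix $0<\varepsilon\le1$ and an integer $K\ge1$. For $\ell\ge K$ put
\[
g_k=(D_k-D_K)^+,\qquad f_k=\min(D_k,D_K)\,I(k\le\ell),\qquad v=\sum_{n\ge0}g^{*n}.
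\]
The sequence $f$ is non-increasing, and
\[
|f|\le\delta_K:=\sum_{k\ge0}\min(D_k,D_K),\qquad \delta_K\to0\quad\text{as }K\to\infty .
\]
The sequences $g$ and $v$ do not depend on $\ell$. As $g$ has finite support and $|g|<1$, the sequence $v$ decays exponentially.

In this part of the proof, relations between sequences are meant on the indices $0,\dots,\ell$, where $D=g+f$. On these indices
\[
w=\sum_{n\ge0}v^{*(n+1)}*f^{*n}=v+v*f*w,
\]
and each of $v$, $\,v*f*w$, $\,f*w$ and $f*f$ is at most $w$. All $O$- and $o$-terms below come from Lemma \ref{l1}(c), with $K$ and $\varepsilon$ fixed.

Put $\rho_\ell=|g|+|f|\le\rho$. Summing the renewal equation for $w$ over $0,\dots,n$ gives
\[
(1-\rho_\ell)W_n=1-\big(w*(\bar g+\bar f)\big)_n,\qquad 0\le n\le\ell .
\]
We substitute this into the definition of $J_\ell$:
\begin{align}
(1-\rho)J_\ell\le(1-\rho_\ell)J_\ell&=\big(w*w*(\bar g+\bar f)\big)_\ell-W_\ell\big(w*(\bar g+\bar f)\big)_\ell\nonumber\\
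&\le(w*w*\bar f)_\ell-W_\ell(w*\bar f)_\ell+o(\ell w_\ell).\label{J1}
\end{align}

Since $\bar f_{k-1}=\bar f_k+f_k$, every sequence $b\ge0$ satisfies $(b*\bar f)_{n-1}\le(b*\bar f)_n+(b*f)_n$. By iteration,
\[
(b*\bar f)_{\ell-i}\le(b*\bar f)_\ell+\sum_{j=0}^{i-1}(b*f)_{\ell-j},\qquad 0\le i\le\ell .
\]
Multiplying by $v_i$, summing over $i$ and using $v\le w$, we get
\begin{equation}\label{shift}
(v*b*\bar f)_\ell\le W_\ell\,(b*\bar f)_\ell+(\bar v*b*f)_\ell .
\end{equation}
Now introduce
\begin{equation}\label{X}
X=v*f*w*w*\bar f=\sum_{n\ge1}n\,v^{*(n+2)}*f^{*n}*\bar f ,
\end{equation}
so that $w*w*\bar f=v*w*\bar f+X$. Inequalities (\ref{J1}) and (\ref{shift}) with $b=w$ give
\begin{equation}\label{J2}
(1-\rho)J_\ell\le X_\ell+(\bar v*w)_\ell+o(\ell w_\ell)=X_\ell+o(\ell w_\ell).
\end{equation}
Inequality (\ref{shift}) with $b=v*f*w*w$ gives
\begin{equation}\label{vX}
(v*X)_\ell\le\frac{X_\ell}{1-\rho}+(\bar v*w*w)_\ell=\frac{X_\ell}{1-\rho}+o(\ell w_\ell).
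\end{equation}

Next we compare (\ref{X}) term by term with the following consequence of (\ref{dot}):
\[
\dot w\ge w*w*\dot f\ge\sum_{n\ge1}(n+1)\,v^{*(n+2)}*f^{*n}*\dot f .
\]
By (\ref{two}), the term $n=1$ of $X_\ell$ is at most
\[
(v^{*3}*f*\dot f)_\ell+\sum_{i=0}^\ell i\,(v^{*3})_i\,w_{\ell-i}=(v^{*3}*f*\dot f)_\ell+O(w_\ell).
\]
The same convolution has coefficient $2$ in the lower bound for $\dot w$. To each term with $n\ge2$ we apply (\ref{three}), convolved with $v^{*(n+2)}*f^{*(n-2)}$. In the resulting remainder we use $n\le2(n-1)$. Altogether,
\[
X_\ell\le\frac{1+\varepsilon}2\,\ell w_\ell+\frac{36\delta_K}{\varepsilon^2}(v*X)_\ell+O(w_\ell).
\]
By (\ref{vX}), this implies
\[
\Big(1-\frac{36\delta_K}{\varepsilon^2(1-\rho)}\Big)X_\ell\le\Big(\frac{1+\varepsilon}2+o(1)\Big)\ell w_\ell .
\]
For large $K$ the factor on the left is positive. Use (\ref{J2}), and let $\ell\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. The bound on the upper limit follows.

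We turn to the lower limit. By (\ref{q}), the ratio $w_n/W_n$ is non-increasing. Hence $w_k\le w_i/(1-\rho)$ for $i\le k$. Since $w$ is summable, it follows that $\omega_n:=(n+1)w_n\to0$. Restricting the sum that defines $J_n$ to $i\le k$, we also get
\[
J_n\le\frac2{1-\rho}\sum_{i=1}^n\min(i,n-i+1)\,w_iw_{n-i}\le\frac4{(1-\rho)(n+2)}\sum_{i=0}^n\omega_i\omega_{n-i}.
\]
Suppose that $\liminf J_n/\omega_n>0$. For large $n$ the terms $i=0$ and $i=n$ can then be absorbed in the left-hand side. So there are $C>0$ and $n_1$ such that
\[
\omega_n\le\frac Cn\sum_{i=1}^{n-1}\omega_i\omega_{n-i},\qquad n\ge n_1 .
\]
Put $\theta=1/(2C)$, and choose $n_0\ge1$ with $\omega_n\le\theta/2$ for all $n\ge n_0$. Let $S=\sum_{i<n_0}\omega_i$, take an integer $n_2\ge\max(n_1,2n_0,8CS)$, and put $t=2^{-1/n_2}$.

We claim that $\omega_n\le\theta t^n$ for all $n\ge n_0$. For $n\le n_2$ this holds because $t^n\ge1/2$. For $n>n_2$ we use induction, treating separately the terms with $\min(i,n-i)<n_0$:
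\[
\omega_n\le C\theta^2t^n+\frac{4CS}n\,\theta t^n\le\theta t^n .
\]
Thus $w_n$ decays exponentially, which contradicts (\ref{root}) with $z_*=1$. $\Box$

\section{Proofs of Theorems \ref{t1}--\ref{t3}}

{\it Proof of Theorem \ref{t1}.} Consider the queue length at the start of the busy period and after each service: $Y_0=1$ and $Y_n=Y_{n-1}+\xi_n-1$. Let $N$ be the first $n$ with $Y_n\notin\{1,\dots,\ell\}$. Then $A_u=\{Y_N>\ell\}$, and on this event the level $u$ is first reached during the $N$th service.

Let $h_i$ be the probability that the walk started at $i$ leaves $\{1,\dots,\ell\}$ upwards, with $h_0=0$ and $h_i=1$ for $i>\ell$. Let $\Gamma(i,j)$ be its mean number of visits to $j$ before it leaves. Then
\begin{equation}\label{green}
h_i=1-\frac{W_{\ell-i}}{W_\ell},\qquad \Gamma(i,j)=\frac{W_{\ell-i}W_{j-1}}{W_\ell}-W_{j-1-i},\qquad 1\le j\le\ell .
\end{equation}
These are the usual formulas for a skip-free walk (cf.\ \cite{av}). To check them, note that $\sum_nW_nz^n=1/(\Phi(z)-z)$, so that $\sum_kd_kW_{n-k}-W_{n-1}=I(n=0)$. Hence the right-hand sides satisfy the first-step equations and the boundary conditions, which determine $h$ and $\Gamma$. In particular, $q=h_1$ is given by (\ref{q}), and $\Gamma(1,j)=w_{j-1}-qW_{j-1}$.

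By the Markov property, $\E(N;A_u)=\sum_{j=1}^\ell\Gamma(1,j)h_j$. On the one hand,
\[
\Gamma(1,j)h_j=\PP(A_u,\ Y_n=j\text{ for some }n<N)\,\Gamma(j,j)\le qW_{j-1},
\]
so that
\begin{equation}\label{Nbound}
\E(N\mid A_u)\le\frac{\ell}{1-\rho}.
\end{equation}
On the other hand, substitution of (\ref{green}) gives
\begin{equation}\label{Nexact}
\E(N\mid A_u)=\frac1{w_\ell}\sum_{i=0}^{\ell-1}w_i(W_\ell-W_{\ell-1-i})-R_\ell
=\frac{J_\ell+(w*w)_\ell}{w_\ell}-W_\ell-R_\ell .
\end{equation}

We now pass from the number of services to time. Consider a service that starts with $j\le\ell$ customers present. Put $n=u-j$, and let $s_n$ be the time from its start to the $n$th subsequent arrival. Direct integration gives
\[
\lambda\E(\eta;\ \xi=k)=(k+1)d_{k+1},\qquad \lambda\E(s_n;\ s_n\le\eta)=nD_n .
\]
Therefore
\begin{equation}\label{time}
\lambda\E\big[\min(\eta,s_n)\,h_{j+\xi-1}\big]=\E\big[\min(\xi,n)\,h_{j+\xi-2}\big],
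\end{equation}
where we set $h_{-1}=0$.

Let $\tau$ be the time of the first arrival. It is independent of $A_u$ and has mean $1/\lambda$. If the left-hand side of (\ref{time}) is multiplied by $\Gamma(1,j)$ and summed over $j$, the result is $\lambda\E(\TT(u)-\tau;A_u)$. On $A_u$ there are exactly $\ell+N$ arrivals in $(\tau,\TT(u)]$, so
\[
\E(\ell+N;A_u)=\sum_{j=1}^\ell\Gamma(1,j)\,\E\big[\min(\xi,u-j)\,h_{j+\xi-1}\big].
\]
We subtract the two sums and note that $h_{j+\xi-1}=h_{j+\xi-2}=1$ for $\xi>u-j$. This gives
\begin{equation}\label{mL}
\lambda\mh(u)=1+\ell+\E(N\mid A_u)-\frac\Lambda q,\qquad
\Lambda=\sum_{j=1}^\ell\Gamma(1,j)\,\E\big[\xi(h_{j+\xi-1}-h_{j+\xi-2})\big].
\end{equation}
Since $h$ is non-decreasing, $\Lambda\ge0$. So (\ref{univ}) follows from (\ref{Nbound}).

It remains to compute $\Lambda$. Let $\partial$ denote the operator $\lambda\,\partial/\partial\lambda$, with $G$ held fixed. Then $\partial d_k=kd_k-(k+1)d_{k+1}$. Differentiating the finite system $1-h_j=\sum_kd_k(1-h_{j+k-1})$, we obtain
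\[
\partial h_j-\sum_kd_k\,\partial h_{j+k-1}=\E\big[\xi(h_{j+\xi-1}-h_{j+\xi-2})\big],\qquad 1\le j\le\ell .
\]
As $\partial h$ vanishes outside $\{1,\dots,\ell\}$, it follows that $\Lambda=\partial h_1=\partial q$.

Next, $\partial D_k=(k+1)d_{k+1}$. In terms of formal power series,
\[
\partial D=\Phi'=D+(z-1)D',\qquad \partial U=U^2\,\partial D=U^2-U+(z-1)U'.
\]
We compare coefficients and use $\sum_{n\le\ell}(w*w)_n=W_\ell^2-J_\ell$:
\begin{align*}
\partial w_\ell&=(w*w)_\ell+(\ell-1)w_\ell-(\ell+1)w_{\ell+1},\\
\partial W_\ell&=W_\ell^2-J_\ell-W_\ell-(\ell+1)w_{\ell+1}.
\end{align*}
By (\ref{q}),
\[
\frac\Lambda q=\frac{\partial w_\ell}{w_\ell}-\frac{\partial W_\ell}{W_\ell}
=\ell-W_\ell+\frac{(w*w)_\ell+qJ_\ell-(1-q)(\ell+1)w_{\ell+1}}{w_\ell}.
\]
Substituting this and (\ref{Nexact}) into (\ref{mL}) gives (\ref{exact}). $\Box$

\medskip
{\it Proof of Theorem \ref{t2}.} We have $q\to0$ and
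\[
0\le R_\ell\le\frac1{1-\rho}\sum_{i=0}^{\ell-1}\big(1-(1-\rho)W_i\big)=o(\ell).
\]
So (\ref{exact}) and Lemma \ref{l1}(a) give
\begin{equation}\label{red}
\frac{\lambda\mh(u)}u=\frac1{z_*}+(1+o(1))\frac{J_\ell}{\ell w_\ell}+o(1).
\end{equation}
Part (iii) now follows from Lemma \ref{l3}.

Let $z_*>1$, and take $1<z<z_*$ and $c>\kappa$. By Lemma \ref{l1}(a) and (b), for large $\ell$
\begin{equation}\label{diag}
J_\ell=\sum_{j=1}^\ell\sum_{i=j}^\ell w_iw_{\ell+j-i}\le\sum_{j=1}^\ell(w*w)_{\ell+j}\le c\,w_\ell\sum_{j\ge1}(\ell+j)z^{-j}.
\end{equation}
Hence $\limsup J_\ell/(\ell w_\ell)\le\kappa/(z_*-1)$. This proves (ii), and also (i) when $\tilde\rho=\infty$.

If $\kappa>0$, then $(D_kz_*^k)_{k\ge0}$ is an aperiodic probability distribution with mean $1/\kappa$. The discrete renewal theorem gives $z_*^nw_n\to\kappa$. For fixed $j$, the inner sum in (\ref{diag}) divided by $\ell w_\ell$ therefore tends to $\kappa z_*^{-j}$. By Fatou's lemma and the upper bound just proved,
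\[
\frac{J_\ell}{\ell w_\ell}\to\frac\kappa{z_*-1}=\frac1{z_*(\tilde\rho-1)} .
\]
Together with (\ref{red}), this completes the proof of (i). $\Box$

\medskip
{\it Proof of Theorem \ref{t3}.} Consider case (i) of Theorem \ref{t2} with $\tilde\rho<\infty$. H\"older's inequality gives $\lambda\E\,\eta e^{t\beta\eta}\le\rho^{1-t}\tilde\rho^{\,t}$ for $0\le t\le1$. Hence
\[
1=\frac{\lambda(M(\beta)-1)}\beta=\int_0^1\lambda\E\,\eta e^{t\beta\eta}\,dt\le\int_0^1\rho^{1-t}\tilde\rho^{\,t}\,dt .
\]
The last integral is strictly increasing in $\tilde\rho$, and at $\tilde\rho=r$ it equals $(r-\rho)/\ln(r/\rho)=1$. Thus $\tilde\rho\ge r$. As $z_*>1$, the limit in cases (i) and (ii) is always strictly less than $1+1/(r-1)$. By Statement \ref{st1} below, it can be arbitrarily close to this value.

In case (iii) the lower limit is $1$, which completes the proof of (\ref{maininf}). The upper limit is at most $1+1/(2(1-\rho))$, and Statement \ref{st2} below shows that this value is attained.

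It remains to compare the two constants. The function $x-\ln x$ increases for $x>1$. So $r-1>2(1-\rho)$ if and only if
\[
F(\rho):=\ln\frac{3-2\rho}\rho-3(1-\rho)>0,
\]
and the same holds with equalities. We have $F(0+)=\infty$, $F(1)=0$ and
\[
F'(\rho)=\frac{3(2\rho-1)(1-\rho)}{\rho(3-2\rho)} .
\]
Therefore $F$ has exactly one zero $\rho_0$ in $(0,1)$. It is positive on $(0,\rho_0)$ and negative on $(\rho_0,1)$. This gives (\ref{main}) and the assertions about maximizers. $\Box$

\medskip
{\it Proof of Corollary \ref{c1}.} It is classical that $\E T=1/(\lambda(1-\rho))$, and that $\E T^2<\infty$ when $\E\eta^2<\infty$. Hence $m_1^-\to\E T$ and $\theta:=q^*/m_1^-\sim\lambda(1-\rho)q$.

As in \cite{amz}, write $\TT(u)=S+\chi$, where $S$ is the total length of the cycles before the exceptional one. The two terms are independent, $\E\chi=\mh(u)$, and $q\,\E\chi^2\le\E T^2$.

We use the following result of Brown \cite{bro}. Let $S$ be a sum of independent copies of $\zeta\ge0$, where $0<\E\zeta^2<\infty$. Let the number of terms be independent of them and equal to $k\ge0$ with probability $q(1-q)^k$, where $q\le1/2$. Then
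\[
\sup_{t\ge0}|\PP(S>t)-e^{-t/\E S}|\le Cq\,\E\zeta^2/(\E\zeta)^2
\]
with an absolute constant $C$.

In our case $\zeta$ is the length of an ordinary cycle. The bound is $O(q)$, and $\theta\,\E S=q^*(1-q)/q=1+O(q)$. For fixed $x>0$ we have $e^{-(x-y)^+}=e^{-x}(1+y)+O(y^2)$ uniformly in $y\ge0$. Therefore
\[
\Delta_Q(x)=\E e^{-(x-\theta\chi)^+}-e^{-x}+O(q)=e^{-x}\theta\,\mh(u)+O(q).
\]
Now apply Theorems \ref{t2} and \ref{t3}. The constant is sharp because the distributions in Statements \ref{st1} and \ref{st2} have all moments finite. $\Box$

\section{Examples}

{Example 1. Exponential service times.}

\medskip
Let $\eta$ be exponential with rate $\mu$. Then $\beta=\mu-\lambda$ and $z_*=\tilde\rho=1/\rho$. Theorem \ref{t2}(i) gives the expected answer
\[
\mh(u)\sim\frac u{\mu-\lambda}.
\]
The slope displayed in Example 2 of \cite{amz} has an additional factor $\rho/(1-\rho)$. The discrepancy arises in the differentiation of the function $P_{1,u}$ there: in the notation of that paper, the factor $h_1(1)-h_2(1)=(1-\rho)/\rho$ is missing from the second term of the numerator.

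\bigskip
{Example 2. Two-point service times.}

\medskip
For $L\ge\rho/\lambda$, let $\eta=L$ with probability $\rho/(\lambda L)$ and $\eta=0$ otherwise. The equation $M(\beta)=1+\beta/\lambda$ becomes $\rho(e^{\beta L}-1)=\beta L$. Its positive root is $\beta=(r-\rho)/L$, and $\tilde\rho=\rho e^{\beta L}=r$. Theorem \ref{t2}(i) gives the following.

\begin{Stat}\label{st1}
For this distribution
\[
\lim_{u\to\infty}\frac{\lambda\mh(u)}u=\Big(1+\frac{r-\rho}{\lambda L}\Big)^{-1}\Big(1+\frac1{r-1}\Big),
\]
and the right-hand side tends to $1+1/(r-1)$ as $L\to\infty$.
\end{Stat}

The atom at zero is not essential. One may replace $\eta$ by $(1-\varepsilon)\eta+\varepsilon\rho/\lambda$. Since $\beta$ is a simple root, $\beta$ and $\tilde\rho$ are continuous at $\varepsilon=0$.

\bigskip
{Example 3. Service times with widely separated atoms.}

\medskip
By a change of time scale we may take $\lambda=1$. For $j\ge1$ let
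\[
L_{j+1}=L_j^3,\qquad p_j=\exp(-L_j^{1/7}),
\]
where $L_1>2$ is so large that $\sum_{j\ge1}p_jL_j<\rho$. Put
\[
p_0=1-\sum_{j\ge1}p_j>\frac12,\qquad L_0=\frac1{p_0}\Big(\rho-\sum_{j\ge1}p_jL_j\Big)\in(0,2),
\]
and let $\PP(\eta=L_j)=p_j$ for $j\ge0$. This distribution has mean $\rho$, is heavy-tailed, and has all moments finite.

\begin{Stat}\label{st2}
For this distribution and $u_j=\lceil L_j+L_j^{2/3}\rceil+2$,
\[
\lim_{j\to\infty}\frac{\lambda\mh(u_j)}{u_j}=1+\frac1{2(1-\rho)} .
\]
\end{Stat}

Informally, one service of length $L_j$ takes time about $u_j$ and leaves the queue just below $u_j$. A second such service is needed. It begins when a uniformly distributed fraction $V$ of the queue has drained. Draining takes time $Vu_j\rho/(1-\rho)$ and refilling takes time $Vu_j$. The total is $u_j(1+V/(1-\rho))$.

\medskip
{\it Proof of Statement \ref{st2}.} Write $L=L_j$, $p=p_j$ and $\ell=u_j-2$, and let $j\to\infty$. By (\ref{red}) and Lemma \ref{l3}, it is enough to prove that
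\begin{equation}\label{ex}
J_\ell\ge(1+o(1))\frac{p^2L^2}{2(1-\rho)^4},\qquad w_\ell\le(1+o(1))\frac{p^2L}{(1-\rho)^3}.
\end{equation}

By (\ref{dot}) and the monotonicity of $(D_k)$, for $n\ge m$
\[
nw_n\ge(n-m)D_n\sum_{i=0}^m(w*w)_i .
\]
Since $m$ is arbitrary, $\liminf w_n/D_n\ge(1-\rho)^{-2}$. For $n\le L-L^{2/3}$, Chebyshev's inequality for the Poisson law with mean $L$ gives $D_n\ge p(1-L^{-1/3})$. Thus $w_n\ge(1+o(1))p(1-\rho)^{-2}$ uniformly in $L^{2/3}\le n\le L-L^{2/3}$. This range contains $(1+o(1))L^2/2$ pairs $(i,k)$ with $i+k>\ell$. The first inequality in (\ref{ex}) follows.

For the second inequality we use (\ref{pois}). Split
\[
\varphi=\sum_{i\ge0}p_iI_{[0,L_i)}=\varphi_-+\varphi_\circ+\varphi_+
\]
according to whether $i<j$, $i=j$ or $i>j$. Put $H_-=\sum_{k\ge0}\varphi_-^{*k}$. Both $H$ and $H_-$ have mass at most $1/(1-\rho)$. Separating the convolutions that contain a factor $\varphi_+$, we obtain
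\begin{equation}\label{split}
H\le H*H*\varphi_++\sum_{n\ge0}H_-^{*(n+1)}*\varphi_\circ^{*n}.
\end{equation}
The kernel $x^\ell e^{-x}/\ell!$ has integral one. So a term of (\ref{split}) that has a density contributes to $w_\ell$ at most the supremum of that density.

The first term contributes at most $(1-\rho)^{-2}\sum_{i>j}p_i=o(p^2)$. Since $\varphi_\circ*\varphi_\circ\le p^2L$ and $\varphi_\circ$ has mass $pL\to0$, the terms with $n\ge2$ contribute at most
\[
\sum_{n\ge2}\frac{p^2L\,(pL)^{n-2}}{(1-\rho)^{n+1}}=(1+o(1))\frac{p^2L}{(1-\rho)^3}.
\]

For the terms $n=0$ and $n=1$, take $s=L^{-1/2}$ and use $x^\ell e^{-x}/\ell!\le(1+s)^{-\ell}e^{sx}$. The function $\varphi_-$ vanishes beyond $L^{1/3}$, so $\int e^{sx}\varphi_-(x)\,dx\le\rho\exp(L^{-1/6})$. Hence $\int e^{sx}H_-(dx)=O(1)$. Also $\int e^{sx}\varphi_\circ(x)\,dx\le e^{sL}$. These two terms therefore contribute
\[
O\big((1+s)^{-\ell}e^{sL}\big)=O\big(\exp(-L^{1/6})\big)=o(p^2).
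\]
This proves (\ref{ex}). $\Box$

\end{document}
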